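\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\minobj}{\underline{\CE}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Anisotropic Consensus-Based Optimization with Consensus Freezing Attains the Tractability Threshold under Two-Sided $\ell^\infty$ Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tractability Threshold for Anisotropic CBO}
\institute{}
\maketitle

\begin{abstract}
The mean-field limit of anisotropic consensus-based optimization~(CBO) is known to approach the minimizer at a rate independent of the dimension~$d$ if the objective satisfies a growth condition in the $\ell^\infty$ norm.
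We determine when a two-sided condition of this kind permits optimization with polynomially many function evaluations.
We consider all Borel objectives whose optimality gap, raised to a fixed power, lies everywhere between the $\ell^\infty$ distance to the minimizer and $\kappa$ times this distance.
Neither separability nor continuity is assumed.
For each fixed $\kappa<3$ we prove that a time-discrete anisotropic CBO scheme reaches accuracy~$\varepsilon$ with high probability using $\widetilde O(d)$ particles and $\widetilde O(d^2\log(1/\varepsilon))$ evaluations.
The scheme has strong, tuned noise and geometric cooling, freezes the consensus point for polylogarithmically many steps at a time, and is in general applied to a monotone transform of the objective.
The value~$3$ is sharp: in the worst case every algorithm needs $\Omega(\lfloor(\kappa+1)/2\rfloor^d)$ evaluations, and this base is exact.
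Anisotropy is necessary for attaining the threshold, since every rotation-equivariant algorithm needs exponentially many evaluations already for $\kappa\geq2+\sqrt3/2$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that a function $\CE:\bbR^d\to\bbR$ can be accessed only through its values and that we wish to locate its global minimizer~$v^*$.
We write $\minobj=\CE(v^*)$.
Without convexity, the number of evaluations needed for this task is usually exponential in~$d$.
For a method designed for high dimensions, one therefore wants to know on which objectives it avoids this cost.

Consensus-based optimization~(CBO)~\cite{pinnau} moves $N$ particles according to
\begin{equation}\label{eq:sde}
	dV_t^i=-\lambda(V_t^i-m_t)\,dt+\sigma D(V_t^i-m_t)\,dB_t^i,
	\qquad
	m_t=\frac{\sum_iV_t^ie^{-\alpha\CE(V_t^i)}}{\sum_ie^{-\alpha\CE(V_t^i)}},
\end{equation}
where the $B^i$ are independent Brownian motions and $m_t$ is called the consensus point.
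The noise is isotropic if $D(v)=\norm{v}_2\,\mathrm{Id}$ and anisotropic if $D(v)=\diag(v)$.
The second choice was introduced in~\cite{carrillo} for high-dimensional problems.

Fornasier, Klock and Riedl~\cite{fkr} proved that, for $2\lambda>\sigma^2$ and large~$\alpha$, the mean-field limit of anisotropic CBO reaches any prescribed accuracy at a rate arbitrarily close to $2\lambda-\sigma^2$, whatever the dimension.
They require $v^*$ to lie in the support of the initial law.
Their main hypothesis on the objective is the inverse continuity property
\begin{equation}\label{eq:icp}
	\eta\norm{v-v^*}_\infty\leq(\CE(v)-\minobj)^\nu
\end{equation}
near~$v^*$, complemented by a gap in the far field.
A mean-field rate does not reveal how many particles are needed.
This leaves two questions.
Can a growth condition such as~\eqref{eq:icp}, together with a matching upper bound but no further structure, let anisotropic CBO succeed at polynomial cost?
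And is there an advantage of anisotropic over isotropic noise that no choice of parameters can remove?

\subsubsection{Prior Arts.}
Guarantees for finitely many particles have been obtained by combining mean-field convergence with quantitative mean-field limits~\cite{fkrglobal,gerber,brvstrong}.
Their constants depend at least exponentially on~$\alpha$, and the admissible~$\alpha$ grows with~$d$, so they do not give polynomial cost.
The closest work on CBO is that of Bonandin, Riedl and Veneruso~\cite{brv}.
For additively separable objectives they show that the required~$\alpha$ is governed by the dimension of the components instead of~$d$; see also~\cite{fiedler}.
That analysis relies on splitting the problem into independent parts, which is not possible for the objectives considered here.
Freezing the consensus point over time intervals was studied, with additive noise, by Fornasier, Huang, Klemenc and Malaspina~\cite{freezing}.

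In query complexity, the closest work is that of Fern\'andez, Woodruff and Yasuda~\cite{mastermind}.
They recover a hidden lattice point from $O(d)$ exact $\ell^\infty$ distances by probing along the axes.
They also show that, for finite~$p$, a constant relative error in $\ell^p$ distances forces exponentially many queries.
Moran and Nesterova~\cite{moran} study the best accuracy attainable from inexact distances as the number of queries grows.
Our lower bounds use the classical method of hiding the minimizer under a decoy function~\cite{nemirovski}.
We also draw on two ideas from evolutionary computation: coordinatewise heavy-tailed mutations search mainly along the axes~\cite{hansen}, and log-uniform step lengths remove the need to know the scale~\cite{rowe}.

\subsubsection{Contribution.}
We answer both questions for objectives that satisfy~\eqref{eq:icp} on all of~$\bbR^d$ together with the reverse inequality up to a factor~$\kappa$.
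\begin{itemize}
	\item For fixed $\kappa<3$, an anisotropic CBO scheme reaches accuracy~$\varepsilon$ with high probability using $\widetilde O(d)$ particles and $\widetilde O(d^2\log(1/\varepsilon))$ evaluations (Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}).
	The $\ell^\infty$ norm may carry unknown coordinate weights, at a cost polylogarithmic in their range.
	\item For the unweighted norm and every fixed $\kappa\geq1$, the optimal worst-case number of evaluations is $\lfloor(\kappa+1)/2\rfloor^d$ up to a factor $O(d\log(1/\varepsilon))$, for small~$\varepsilon$ (Theorem~\ref{thm:complexity}).
	Hence the scheme has polynomial cost for exactly those~$\kappa$ for which some algorithm does.
	\item For $2+\sqrt3/2\leq\kappa<3$, every rotation-equivariant algorithm has exponential worst-case cost (Theorem~\ref{thm:isotropic}).
	This includes isotropic CBO with a rotation-invariant initialization and arbitrary parameters.
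\end{itemize}
The scheme is the Euler--Maruyama discretization of~\eqref{eq:sde} with $\lambda\Delta t=1$, with $\sigma^2\approx3.56\lambda$, and with geometrically increasing~$\alpha$.
The consensus point is recomputed only once in polylogarithmically many steps.
The usual weights $e^{-\alpha\CE}$ suffice in part of the range, for instance for $\nu=1/2$ and $\kappa\leq2$.
To cover all $\kappa<3$ we apply them to a monotone transform of~$\CE$.
We make no claim about the cost of the unfrozen anisotropic scheme or about the regime $2\lambda>\sigma^2$.

\subsubsection{Organization.}
Section~\ref{sec:results} defines the scheme and states the results.
Section~\ref{sec:proof} proves convergence, working directly with the finite swarm.
Section~\ref{sec:complexity} contains the complexity bounds, and Section~\ref{sec:conclusion} lists open questions.

\subsubsection{Notation.}
For $\eta\in(0,\infty)^d$ we set $\norm{v}_\eta:=\max_k\eta_k|v_k|$, and $\mathbf 1:=(1,\dots,1)$.
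Particles are indexed by~$i$ and coordinates by $k$ and~$l$.
The letter~$\xi$ denotes a standard Gaussian variable or vector, and $\psi$ is the digamma function.
The symbol $\widetilde O$ hides constants depending on $\kappa$ and~$\nu$ and powers of $\log(d\log(1/\varepsilon)/\delta)$, where $\delta$ is the failure probability.

\section{Global Convergence at Polynomial Cost}\label{sec:results}

We first specify the algorithm and then state the three theorems.

\subsection{Definition of the Scheme}\label{subsec:scheme}

Let $\lambda\Delta t=1$ and $s:=\sigma\sqrt{\Delta t}$.
An Euler--Maruyama step for~\eqref{eq:sde} with anisotropic noise and consensus point~$m$ then maps $V$ to $m+s\diag(V-m)\xi$.
An \emph{epoch} consists of $L$ such steps with the same~$m$, followed by an update of~$m$.

\begin{definition}\label{def:scheme}
	Given a starting point~$m_0$, particles $V_0^1,\dots,V_0^N$ and Borel weights $w_n:\bbR^d\to(0,\infty)$, anisotropic CBO with consensus freezing is the iteration
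	\begin{equation}\label{eq:scheme}
		(V_{n+1}^i-m_n)_k=A_{n+1}^{ik}\,(V_n^i-m_n)_k,
		\qquad
		m_{n+1}=\frac{\sum_iV_{n+1}^i\,w_n(V_{n+1}^i)}{\sum_iw_n(V_{n+1}^i)}.
	\end{equation}
	The $A_n^{ik}$ are independent copies of $A:=\prod_{j=1}^L(s\xi_j)$, where $\xi_1,\dots,\xi_L$ are independent standard Gaussian variables.
\end{definition}

An epoch costs $N$ evaluations.
The parameters are determined by $d$ and one integer~$K$, which will be of logarithmic size:
\begin{equation}\label{eq:parameters}
\begin{gathered}
	N:=dK^4,\qquad\tau:=\frac1{dK^3},\qquad\theta:=\frac1{K^2},\\
	s:=\frac1{\sqrt2}\exp\Big(-\frac12\psi\Big(\frac{1+\theta}2\Big)\Big),\qquad
	L:=\bigg\lceil\frac{\log(100d)}{-\log\bbE|s\xi|^\theta}\bigg\rceil.
\end{gathered}
\end{equation}
Here $\tau$ is the contraction per epoch that we shall prove.
As $K\to\infty$, the noise level~$s$ tends to the value $1.887\ldots$ at which $\bbE\log|s\xi|=0$.
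Lemma~\ref{lem:multiplier} shows that $L\leq9K^5$ for the values of~$K$ that we use.

\subsection{Main Results}\label{subsec:main}

\begin{definition}[Assumptions]\label{def:class}
	Let $\nu>0$, $\kappa\geq1$ and $\eta\in(0,\infty)^d$.
	The class $\CF_\eta(\nu,\kappa)$ consists of the Borel functions $\CE:\bbR^d\to\bbR$ with a minimizer~$v^*$ such that
	\begin{equation}\label{eq:growth}
		\norm{v-v^*}_\eta\leq(\CE(v)-\minobj)^\nu\leq\kappa\norm{v-v^*}_\eta
		\quad\text{for all }v\in\bbR^d.
	\end{equation}
	By $\CF(\nu,\kappa)$ we denote the subclass with $\eta=\mathbf1$, $\minobj=0$ and $v^*\in[-1,1]^d$.
\end{definition}

Between the two bounds the objective is arbitrary, so it can couple all coordinates and have spurious local minima at every scale.
An example is the residual $\norm{v-F(v)}_\infty$ of a Borel map with $\norm{F(v)-v^*}_\infty\leq\gamma\norm{v-v^*}_\infty$ and $\gamma<1$, for which $\kappa=(1+\gamma)/(1-\gamma)$.
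A bounded~$\kappa$ does require the sublevel sets to resemble boxes.
For instance, $\norm{v}_2^2$ has $\kappa=\sqrt d$.

For $q,a>0$ we define
\begin{equation}\label{eq:G}
	G(\kappa,q,a):=2e^{-a\kappa^q}-\int_1^\infty\big(e^{-at^q}-e^{-a\kappa^qt^q}\big)\,dt.
\end{equation}

\begin{theorem}\label{thm:main}
	Let $1\leq\kappa<3$.
	There are $q,a>0$ with $G(\kappa,q,a)>0$, and for every such pair there is $K_0=K_0(\kappa,q,a)$ with the following property.
	Let $\CE\in\CF_\eta(\nu,\kappa)$ and $K\geq\max\{K_0,\log d\}$, and suppose that, for some $r_0>0$,
	\begin{equation}\label{eq:initial}
		\norm{m_0-v^*}_\eta\leq r_0
		\quad\text{and}\quad
		e^{-K}\leq\frac{\eta_k|(V_0^i-m_0)_k|}{r_0}\leq e^K\quad\text{for all }i,k.
	\end{equation}
	Run~\eqref{eq:scheme} with the parameters~\eqref{eq:parameters} and
	\begin{equation}\label{eq:weights}
		w_n=\exp\big(-\alpha_n(\CE-\minobj)^{\nu q}\big),\qquad
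		\alpha_n=ar_n^{-q},\qquad r_n=(1-\tau)^nr_0.
	\end{equation}
	Then, for every $T\in\mathbb N$, with probability at least $1-11\,Td^2K^4e^{-K}$,
	\begin{equation}\label{eq:conclusion}
		\norm{m_n-v^*}_\eta\leq r_n
		\quad\text{and}\quad
		\#\big\{i:\norm{V_n^i-v^*}_\eta\leq2r_n\big\}\geq\frac N2
	\end{equation}
	hold for all $1\leq n\leq T$.
\end{theorem}

The algorithm does not use~$\eta$, and no particle has to start near~$v^*$.
On $\CF(\nu,\kappa)$ one may take $m_0=0$, $r_0=1$ and standard Gaussian particles, for which \eqref{eq:initial} fails with probability at most $2Nde^{-K}$.

\begin{remark}\label{rem:plain}
	If $q=1/\nu$, the constant~$\minobj$ cancels in~\eqref{eq:scheme} and the weights are the usual $e^{-\alpha_n\CE}$.
	The function~$G$ decreases in~$\kappa$, and evaluating~\eqref{eq:G} gives $G(1.9,1,0.85)>0.01$ and $G(2,2,0.16)>0.07$.
	The usual weights therefore cover $\kappa\leq1.9$ for $\nu=1$ and $\kappa\leq2$ for $\nu=1/2$.
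	By~\eqref{eq:Glimit} below, they cover any given $\kappa<3$ if $\nu$ is small enough.
\end{remark}

\begin{corollary}\label{cor:cost}
	Fix $\nu>0$ and $1\leq\kappa<3$.
	Let $\CE\in\CF_\eta(\nu,\kappa)$ with an unknown $\eta\in[1/H,H]^d$, and let $\norm{m_0-v^*}_\eta\leq R$, where $H\geq1$ and $R$ are known.
	For $0<\varepsilon\leq R/2$ and $0<\delta\leq1/2$ put $K=\lceil C\log(2dH\log(R/\varepsilon)/\delta)\rceil$ with a sufficiently large $C=C(\nu,\kappa)$.
	\begin{enumerate}[label=(\alph*)]
		\item If $\minobj$ is known, the scheme of Theorem~\ref{thm:main} finds $m$ with $\norm{m-v^*}_\eta\leq\varepsilon$ with probability at least $1-\delta$, using $dK^4$ particles and $O(d^2K^7\log(R/\varepsilon))$ evaluations.
		\item If $\minobj$ is unknown, the same bounds are achieved by $\lceil\log_2(R/\varepsilon)\rceil$ successive runs of~\eqref{eq:scheme}, each with geometric cooling and applied to an exponential of~$\CE$.
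	\end{enumerate}
\end{corollary}

In the next two theorems, an algorithm with budget~$Q$ evaluates the objective at no more than $Q$ points of~$\bbR^d$, chosen adaptively and possibly at random, and then returns a point~$\widehat v$.

\begin{theorem}\label{thm:complexity}
	Let $\nu>0$, $\kappa\geq1$ and $M:=\lfloor(\kappa+1)/2\rfloor$.
	\begin{enumerate}[label=(\alph*)]
		\item For every algorithm with budget~$Q$ there is a continuous $\CE\in\CF(\nu,\kappa)$ with
		\[
			\bbP\big(\norm{\widehat v-v^*}_\infty<1/M\big)\leq(Q+1)M^{-d}.
		\]
		\item Let $\gamma:=\frac12+\frac{\kappa-1}{4M}$, which is less than~$1$.
		For $\varepsilon\in(0,1)$ there is a deterministic algorithm with budget $2dM^{d-1}\lceil\log(1/\varepsilon)/\log(1/\gamma)\rceil$ that achieves $\norm{\widehat v-v^*}_\infty\leq\varepsilon$ for all $\CE\in\CF(\nu,\kappa)$.
	\end{enumerate}
\end{theorem}

For $\kappa<3$ the search in~(b) is cheaper than CBO, but it is built for this class and uses the exact value of~$\eta$.

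We call an algorithm \emph{rotation-equivariant} if, for every objective~$\CE$ and orthogonal matrix~$O$, its output on $\CE\circ O$ has the same law as $O^{-1}$ applied to its output on~$\CE$.
Isotropic CBO with a rotation-invariant initialization has this property.
It keeps it under any parameter schedule, under freezing, and under any transform of the function values.

\begin{theorem}\label{thm:isotropic}
	Let $\nu>0$ and $\kappa\geq2+\sqrt3/2=2.866\ldots$
	For every rotation-equivariant algorithm with budget~$Q$ there is a continuous $\CE\in\CF(\nu,\kappa)$ with
	\[
		\bbP\big(\norm{\widehat v-v^*}_\infty<1\big)\leq(Q+1)(2/3)^{\lfloor d/2\rfloor}.
	\]
\end{theorem}

The origin already has error at most~$1$.
So for $2+\sqrt3/2\leq\kappa<3$, a rotation-equivariant method needs exponentially many evaluations to improve on the trivial guess, while the anisotropic scheme solves the problem at polynomial cost.

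\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

After an outline in Section~\ref{subsec:sketch}, we collect the ingredients in Sections~\ref{subsec:profiles}--\ref{subsec:motion} and combine them in Section~\ref{subsec:induction}.

\subsection{Proof Sketch}\label{subsec:sketch}

Rescale so that $m_n=0$, $r_n=1$ and $\eta=\mathbf1$.
During an epoch, the logarithm of each coordinate of each particle performs a long random walk with a slightly negative drift.
At the end most particles are extremely close to the origin.
A small fraction have one coordinate of order one while all their other coordinates are small.
These particles probe the axes, with symmetric signs and nearly log-uniform lengths.
Particles with two such coordinates are much rarer, and those with a huge coordinate have negligible weight.

A probe of length~$t$ enters the weighted mean with a factor~$t$, which cancels the log-uniform density~$1/t$.
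With $e_k$ the $k$-th unit vector, coordinate~$k$ of the consensus point therefore moves by approximately a positive multiple of
\[
	\int_0^\infty\big(w_n(te_k)-w_n(-te_k)\big)\,dt.
\]
To see where the value~$3$ comes from, let $v_k^*=1$ and let $w_n$ be the indicator function of $\{(\CE-\minobj)^\nu\leq\kappa\}$.
Then $w_n(te_k)=1$ for $0\leq t\leq2$ and $w_n(-te_k)=0$ for $t>\kappa-1$, so the integral is at least $3-\kappa$.
Coordinates with nearly maximal error thus improve, and the others move too little to matter.

The particles are never resampled, so we must also show that the swarm keeps producing probes.
Large offsets are controlled by a linear recursion that does not involve~$\CE$.
Small offsets are restored by the motion of the consensus point itself, which we bound from below in every coordinate.

\subsection{Admissible Weights}\label{subsec:profiles}

The proof uses only the following information about the weights.

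\begin{definition}\label{def:profiles}
	Two nonincreasing functions $\omega_-\leq\omega_+$ from $[0,\infty)$ to $[0,1]$ are \emph{admissible profiles} if $\omega_-$ is continuous at~$1$, $\omega_+(t)=O(t^{-4})$ as $t\to\infty$, and
	\[
		G:=2\omega_-(1)-\int_1^\infty\big(\omega_+(t)-\omega_-(t)\big)\,dt>0.
	\]
	A weight~$w$ \emph{fits} these profiles at scale~$r$ if, for all $v\in\bbR^d$,
	\[
		\omega_-\big(\norm{v-v^*}_\eta/r\big)\leq w(v)\leq\omega_+\big(\norm{v-v^*}_\eta/r\big).
	\]
\end{definition}

Fix admissible profiles.
For $\beta\in(0,1/2)$ and $t\geq0$ let
\[
	\varphi(t):=\omega_-\big(\beta+\max\{1,t-1\}\big)-\omega_+(t+1-\beta).
\]
Its integral equals $2\omega_-(1+\beta)+\int_{1+\beta}^\infty\omega_--\int_{1-\beta}^\infty\omega_+$, which tends to~$G$ as $\beta\to0$.
Since $G>0$ forces $\omega_-(1)>0$, we can fix $\beta$ such that
\begin{equation}\label{eq:beta}
	\int_0^\infty\varphi(t)\,dt\geq\frac G2
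	\qquad\text{and}\qquad
	\omega_0:=\omega_-(1+\beta)>0.
\end{equation}
Up to and including the proof of Proposition~\ref{prop:general}, the positive constants $c$, $C$, $c_1$, $C_1$ and $K_0$ depend only on the profiles.
The values of $c$ and~$C$ may change from line to line.
We always assume $K\geq\max\{K_0,\log d\}$ and enlarge $K_0$ finitely many times.

\subsection{The Multiplier of One Epoch}\label{subsec:multiplier}

The sign of~$A$ is uniform and independent of~$|A|$.
Let $f$ be the density of $\log|A|$ and let $\varrho:=\bbE|A|^\theta$.

\begin{lemma}\label{lem:multiplier}
	We have $\frac1{200d}\leq\varrho\leq\frac1{100d}$ and $K^4\leq L\leq9K^5$. Moreover,
	\begin{enumerate}[label=(\roman*)]
		\item $f(x-y)\leq2L^{-1/2}\min\{1,\varrho e^{\theta y}\}\,(1+e^{-x/2})$ for all $x,y\in\bbR$;
		\item $f(y)\geq c/(d\sqrt L)$ for $|y|\leq2K^{3/2}$;
		\item if $|y|\leq K^3$, then $f(y+x)\leq e^{|x|/\sqrt K}f(y)$ for all~$x$, and $f(y+x)\geq e^{-|x|/\sqrt K}f(y)$ for $|x|\leq K^3$.
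	\end{enumerate}
\end{lemma}

\begin{proof}
	We use three facts about a log-concave probability density on~$\bbR$ with standard deviation~$\varsigma$.
	It is bounded by $1/\varsigma$, and its value at the mean is at least $1/(8\varsigma)$~\cite[Lemma~5.5]{lovasz}.
	Since it is unimodal, its mode lies within $\sqrt3\,\varsigma$ of its mean~\cite{johnson}.

	For $t>-1$ let
	\[
		\Phi(t):=\log\bbE|s\xi|^t=t\log(\sqrt2s)+\log\Gamma\big(\tfrac{1+t}2\big)-\log\Gamma\big(\tfrac12\big).
	\]
	The choice of~$s$ means that $\Phi'(\theta)=0$.
	The function $\Phi''(t)=\frac14\psi'(\frac{1+t}2)$ is decreasing, with $\psi'(1)=\pi^2/6$ and $\psi'(1/4)<18$.
	Hence $2/5\leq\Phi''\leq5$ on $[-1/2,1]$.
	As $\Phi(0)=0$, Taylor's formula at~$\theta$ gives $\theta^2/5\leq-\Phi(\theta)\leq5\theta^2/2$.
	Together with $\log d\leq K$ this yields the bounds on $L$ and on $\varrho=e^{L\Phi(\theta)}$.

	The density of $\log|s\xi|$ is proportional to $\exp(y-e^{2y}/(2s^2))$.
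	Its $L$-fold convolution~$f$ is thus positive, smooth and log-concave.
	So are the tilted densities $f_t(y):=e^{ty-L\Phi(t)}f(y)$, which have mean $L\Phi'(t)$ and variance $L\Phi''(t)$.
	In particular $f_\theta$ has mean zero, and
	\begin{equation}\label{eq:tilt}
		f(y)=\varrho e^{-\theta y}f_\theta(y),\qquad
		\max\{f,f_\theta\}\leq\frac2{\sqrt L},\qquad
		f_\theta(0)\geq\frac1{8\sqrt{5L}}.
	\end{equation}
	Since $e^{-\theta x}\leq1+e^{-x/2}$, this proves~(i).

	Let $20/\sqrt L\leq t\leq1/2$.
	The mode of $f_{\theta+t}$ is at least $2tL/5-\sqrt{15L}\geq tL/5$, and $(\log f_\theta)'=-t$ there.
	Likewise the mode of $f_{\theta-t}$ is at most $-tL/5$, and $(\log f_\theta)'=t$ there.
	By concavity,
	\begin{equation}\label{eq:slope}
		|(\log f_\theta)'|\leq t\quad\text{on }[-tL/5,\,tL/5].
	\end{equation}
	With $t=20/\sqrt L$ we get $f_\theta(y)\geq e^{-40/\sqrt K}f_\theta(0)$ for $|y|\leq2K^{3/2}$, and (ii) follows from~\eqref{eq:tilt}.
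	With $t=1/(2\sqrt K)$ we get $|(\log f)'|\leq t+\theta\leq1/\sqrt K$ on $[-2K^3,2K^3]$.
	This gives the lower bound in~(iii).
	It also gives the upper bound, because $\log f$ lies below its tangent at~$y$. \qed
\end{proof}

\subsection{An Upper Bound for the Outliers}\label{subsec:outliers}

We shall dominate the $\theta$-th powers of the rescaled offsets by
\[
	W_0^{ik}:=3,\qquad W_{n+1}^{ik}:=2|A_{n+1}^{ik}|^\theta W_n^{ik}+3.
\]
These processes are independent for different pairs $(i,k)$.
We set $Z_n^{ik}:=\min\{1,\varrho W_n^{ik}\}$ and define two events:
\begin{align*}
	\mathcal W_n&:=\Big\{W_n^{ik}\leq e^K,\ \sum\nolimits_lZ_n^{il}\leq K\ \text{and}\ \sum\nolimits_jZ_n^{jk}\leq K^4\ \text{for all }i,k\Big\},\\
	\mathcal C_n&:=\Big\{\max\nolimits_k|A_{n+1}^{ik}|^\theta W_n^{ik}\leq1/2\ \text{for at least $N/2$ indices }i\Big\}.
\end{align*}

\begin{lemma}\label{lem:outliers}
	For every $n\geq0$ we have $\bbP(\mathcal W_n\cap\mathcal C_n)\geq1-8Nde^{-K}$.
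\end{lemma}

\begin{proof}
	By induction $\bbE W_n^{ik}\leq4$, so the first condition in $\mathcal W_n$ fails with probability at most $4Nde^{-K}$.
	Since $e^z\leq1+2z$ on $[0,1]$, we have $\bbE\exp(Z_n^{ik})\leq e^{8\varrho}\leq e^{0.08/d}$.
	By independence and Markov's inequality, the second condition fails with probability at most $Ne^{0.08-K}$ and the third with probability at most $de^{-0.92K^4}$.
	Finally, the indices~$i$ violate the inequality in $\mathcal C_n$ independently, each with probability at most $8d\varrho\leq0.08$.
	Hoeffding's inequality gives $\bbP(\mathcal C_n^c)\leq e^{-N/3}$.
	The four bounds add up to at most $8Nde^{-K}$. \qed
\end{proof}

\subsection{Motion of the Consensus Point}\label{subsec:motion}

We now study a single epoch in rescaled coordinates. Put
\[
	\zeta:=\exp(-K^{3/2})
	\qquad\text{and}\qquad
	P:=\frac N{d\sqrt L}=\frac{K^4}{\sqrt L}\geq\frac{K^{3/2}}3.
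\]
Up to constants, $P$ is the expected number of probes per axis.

\begin{definition}\label{def:balanced}
	Let $Y^1,\dots,Y^N\in\bbR^d$ and $z_{ik}:=\min\{1,\varrho|Y_k^i|^\theta\}$.
	The index~$i$ is \emph{regular} if $\zeta\leq|Y_k^i|\leq1/\zeta$ for all~$k$.
	The configuration is \emph{balanced} if at least $N/2$ indices are regular and, for all $i$ and~$k$,
	\[
		|Y_k^i|\leq e^{K^3},\qquad\sum\nolimits_lz_{il}\leq K,\qquad\sum\nolimits_jz_{jk}\leq K^4.
	\]
\end{definition}

\begin{proposition}\label{prop:step}
	Let $\eta=\mathbf1$ and $\norm{v^*}_\infty\leq1$, let $w$ fit the profiles at scale~$1$, and let $(Y^i)$ be a fixed balanced configuration.
	With independent copies $A^{ik}$ of~$A$ define
	\[
		X_k^i:=A^{ik}Y_k^i\qquad\text{and}\qquad S_k:=\sum\nolimits_iX_k^i\,w(X^i).
	\]
	Then, with probability at least $1-3de^{-K}$, the following hold for all~$k$:
	\begin{enumerate}[label=(\alph*)]
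		\item $|S_k|\leq C_1P$;
		\item $\operatorname{sign}(v_k^*)\,S_k\geq c_1P$ if $|v_k^*|\geq1-\beta$;
		\item $|S_k|\geq2\zeta N$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	Fix $k$.
	Write $U_i:=X_k^iw(X^i)$ and $y_i:=\log|Y_k^i|$, and let $\mathcal A_i$ be the event that $|X_l^i|\leq\beta$ for all $l\neq k$.
	The $U_i$ are independent.
	If $Y_k^i\neq0$, then $|X_k^i|$ has density $f(\log t-y_i)/t$ on $(0,\infty)$.
	If $Y_k^i=0$, then $U_i=0$ and we set $y_i=-\infty$.
	For regular~$i$, Markov's inequality gives
	\begin{equation}\label{eq:Ai}
		\bbP(\mathcal A_i)\geq1-d\varrho(\beta\zeta)^{-\theta}\geq1/2.
	\end{equation}

	\noindent\textbf{Size of the summands:}
	Let $\chi(t):=\omega_+(\max\{t-1,0\})^{1/2}$.
	Then $\chi\leq1$ and $\chi(t)=O(t^{-2})$.
	Since $\norm{v^*}_\infty\leq1$, we have $w(X^i)\leq\chi(|X_k^i|)\chi(|X_l^i|)$ for every~$l$.
	By Lemma~\ref{lem:multiplier}(i), for every~$l$,
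	\begin{equation}\label{eq:moment}
		\bbE\big[|X_l^i|\,\chi(|X_l^i|)\big]\leq\frac{2z_{il}}{\sqrt L}\int_0^\infty\chi(t)(1+t^{-1/2})\,dt\leq\frac{Cz_{il}}{\sqrt L}.
	\end{equation}
	Consequently,
	\begin{equation}\label{eq:size}
		|U_i|\leq C,\qquad\bbE|U_i|\leq\frac{Cz_{ik}}{\sqrt L},\qquad\sum\nolimits_i\bbE|U_i|\leq CP.
	\end{equation}

	\noindent\textbf{Particles off the axis:}
	The indicator of $\mathcal A_i^c$ is at most $\beta^{-1}\sum_{l\neq k}|X_l^i|$.
	The coordinates of $X^i$ are independent, so \eqref{eq:moment} and balancedness give
	\begin{equation}\label{eq:offaxis}
		\sum_i\bbE\big[|U_i|;\mathcal A_i^c\big]\leq\frac CL\sum_iz_{ik}\sum_{l\neq k}z_{il}\leq\frac{CK^5}L\leq\frac{CP}K.
	\end{equation}

	\noindent\textbf{Particles near the axis:}
	Suppose that $v_k^*\geq1-\beta$. The case $v_k^*\leq-(1-\beta)$ is symmetric.
	Let $\mathcal A_i$ occur and let $t=|X_k^i|$.
	If $X_k^i=t$, then $\norm{X^i-v^*}_\infty\leq\beta+\max\{1,t-1\}$.
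	If $X_k^i=-t$, then $\norm{X^i-v^*}_\infty\geq t+1-\beta$.
	Averaging over the sign and then over~$t$, we obtain for $Y_k^i\neq0$ that
	\[
		\bbE[U_i;\mathcal A_i]\geq\frac{\bbP(\mathcal A_i)}2\int_0^\infty\varphi(t)f(\log t-y_i)\,dt.
	\]
	Assume first that $|y_i|\leq K^3$.
	By Lemma~\ref{lem:multiplier}(iii), the ratio $f(\log t-y_i)/f(-y_i)$ is at most $t^{1/2}+t^{-1/2}$.
	For each~$t$ it tends to~$1$ as $K\to\infty$, uniformly in $y_i$ and~$d$.
	The function $\varphi$ is bounded and $O(t^{-4})$.
	Dominated convergence and~\eqref{eq:beta} thus show that, for $K\geq K_0$,
	\[
		\bbE[U_i;\mathcal A_i]\geq\frac G8\,\bbP(\mathcal A_i)f(-y_i)\geq0.
	\]
	For regular~$i$ this is at least $c/(d\sqrt L)$, by \eqref{eq:Ai} and Lemma~\ref{lem:multiplier}(ii).
	All remaining indices have $y_i<-K^3$ and hence $z_{ik}\leq\varrho e^{-K}$.
	By~\eqref{eq:size} they contribute at most $CPe^{-K}$ in total.
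	Together with~\eqref{eq:offaxis} we find $c_1>0$ such that
	\begin{equation}\label{eq:drift}
		\bbE S_k\geq cP-CP\big(e^{-K}+K^{-1}\big)\geq2c_1P.
	\end{equation}

	\noindent\textbf{Concentration:}
	Let $v_k^*$ be arbitrary again.
	By~\eqref{eq:size} we have $\sum_i\bbE U_i^2\leq CP$, so Bernstein's inequality yields
	\[
		\bbP\big(|S_k-\bbE S_k|>c_1P\big)\leq2e^{-cP}\leq e^{-K}.
	\]
	Outside this event, (a) follows from~\eqref{eq:size} and (b) from~\eqref{eq:drift}.

	\noindent\textbf{Anticoncentration:}
	We use a lacunary form of the Littlewood--Offord argument.
	Let $B:=1+4/\omega_0\geq5$.
	The intervals $I_j:=[\beta B^{-j},2\beta B^{-j}]$, $j=1,\dots,2K$, are disjoint subsets of $(0,\beta]$.
	Say that $i$ hits~$I_j$ if $\mathcal A_i$ occurs and $|X_k^i|\in I_j$.
	For regular~$i$ and $t\in I_j$ we have $|\log t-y_i|\leq2K^{3/2}$.
	By \eqref{eq:Ai} and Lemma~\ref{lem:multiplier}(ii), such an index hits~$I_j$ with probability at least $c/(d\sqrt L)$.
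	So all intervals are hit, except with probability at most $2Ke^{-cP}\leq e^{-K}$.

	In that case let $i_j$ be the first index hitting~$I_j$.
	These indices are distinct and are determined by the absolute values $|X_l^i|$.
	Condition on all absolute values and on all signs other than those of $X_k^{i_1},\dots,X_k^{i_{2K}}$.
	The remaining $2K$ signs are independent and uniform.
	For either sign we have $\norm{X^{i_j}-v^*}_\infty\leq1+\beta$, and so $\omega_0\leq w(X^{i_j})\leq1$.
	Flipping the $j$-th sign therefore changes $U_{i_j}$ by an amount between $2\omega_0\beta B^{-j}$ and $4\beta B^{-j}$, and leaves the other summands unchanged.
	If two sign patterns first differ at position~$j$, their values of~$S_k$ differ by at least
	\[
		\beta B^{-j}\Big(2\omega_0-\frac4{B-1}\Big)=\omega_0\beta B^{-j}\geq\omega_0\beta B^{-2K}>4\zeta N,
	\]
	where the last step uses $N\leq K^4e^K$.
	Hence at most one of the $4^K$ patterns violates~(c), and it has conditional probability $4^{-K}\leq e^{-K}$.

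	For each~$k$ we have excluded three events of probability at most $e^{-K}$, which proves the claim. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}}\label{subsec:induction}

Both results follow from the next statement.

\begin{proposition}\label{prop:general}
	Let $r_0,\dots,r_T>0$ be deterministic.
	Suppose that, for all $n<T$, we have $(1-\tau)r_n\leq r_{n+1}\leq r_n$ and the weight $w_n$ fits the profiles at scale~$r_n$.
	If \eqref{eq:initial} holds, then with probability at least $1-11\,Td^2K^4e^{-K}$ the iteration~\eqref{eq:scheme} with the parameters~\eqref{eq:parameters} satisfies~\eqref{eq:conclusion} for all $1\leq n\leq T$.
\end{proposition}

\begin{proof}
	The iteration commutes with the map $v\mapsto\diag(\eta)v$, so we may assume $\eta=\mathbf1$.
	Put $Y_n^i:=(V_n^i-m_n)/r_n$.
	Let $\mathcal I_n$ be the event that
	\begin{itemize}
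		\item $\norm{m_n-v^*}_\infty\leq r_n$,
		\item $|(Y_n^i)_k|^\theta\leq W_n^{ik}$ for all $i$ and~$k$, and
		\item at least $N/2$ indices are regular for $(Y_n^i)$.
	\end{itemize}
	The event $\mathcal I_0$ holds by~\eqref{eq:initial}.

	The event $\mathcal I_n\cap\mathcal W_n$ is determined by the first $n$ epochs, and on it the configuration $(Y_n^i)$ is balanced.
	We condition on these epochs and apply Proposition~\ref{prop:step} in the coordinates $(v-m_n)/r_n$.
	There the minimizer is $x^*:=(v^*-m_n)/r_n$, the new particles are $X^i=(V_{n+1}^i-m_n)/r_n$, and the new consensus point is
	\[
		u:=\frac{m_{n+1}-m_n}{r_n}=\frac{S}{\sum_iw_n(V_{n+1}^i)}.
	\]
	Suppose that $\mathcal I_n$, $\mathcal W_n$, $\mathcal C_n$ and the conclusions (a)--(c) all hold.
	We show that $\mathcal I_{n+1}$ holds.

	By $\mathcal C_n$, at least $N/2$ particles satisfy $\norm{X^i}_\infty\leq2^{-K^2}\leq\zeta\leq\beta/2$.
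	We call them the core.
	Each has weight at least~$\omega_0$, so the sum of all weights lies in $[\omega_0N/2,N]$.
	By (a) and~(c),
	\begin{equation}\label{eq:u}
		2\zeta\leq|u_k|\leq\frac{C}{d\sqrt L}\leq\frac\beta2\qquad\text{for all }k.
	\end{equation}
	If $|x_k^*|<1-\beta$, then $|x_k^*-u_k|\leq1-\beta/2\leq1-\tau$.
	If $|x_k^*|\geq1-\beta$, then (b) shows that $u_k$ has the sign of $x_k^*$ and that
	\[
		|u_k|\geq\frac{c_1}{d\sqrt L}\geq\frac{c_1}{3dK^{5/2}}\geq\tau.
	\]
	As $|u_k|\leq\beta/2<|x_k^*|$, we again get $|x_k^*-u_k|\leq1-\tau$.
	Thus $\norm{m_{n+1}-v^*}_\infty\leq r_{n+1}$.

	Next, $Y_{n+1}^i=(r_n/r_{n+1})(X^i-u)$ with $1\leq r_n/r_{n+1}\leq2$.
	Subadditivity of $t\mapsto t^\theta$ gives
	\[
		|(Y_{n+1}^i)_k|^\theta\leq2\big(|A_{n+1}^{ik}|^\theta W_n^{ik}+1\big)\leq W_{n+1}^{ik}.
	\]
	By~\eqref{eq:u}, every core particle satisfies $\zeta\leq|(Y_{n+1}^i)_k|\leq1$ for all~$k$.
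	It is therefore regular and lies within distance $2r_{n+1}$ of~$v^*$.
	This proves $\mathcal I_{n+1}$ as well as~\eqref{eq:conclusion} at time $n+1$.

	By Lemma~\ref{lem:outliers} and Proposition~\ref{prop:step}, each of the $T$ induction steps fails with probability at most $8Nde^{-K}+3de^{-K}\leq11d^2K^4e^{-K}$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
	For $1\leq\kappa<3$, dominated convergence gives
	\begin{equation}\label{eq:Glimit}
		\lim_{q\to\infty}G(\kappa,q,3^{-q})=2-\Big(3-\frac3\kappa\Big)=\frac3\kappa-1>0,
	\end{equation}
	so suitable $q$ and $a$ exist.
	For any such pair, $\omega_-(t)=e^{-a\kappa^qt^q}$ and $\omega_+(t)=e^{-at^q}$ are admissible profiles.
	By~\eqref{eq:growth}, the weight~\eqref{eq:weights} fits them at scale~$r_n$, and Proposition~\ref{prop:general} applies. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:cost}]
	For~(a), fix $q$ and $a$ depending only on~$\kappa$.
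	Take $r_0=R$, $V_0^i=m_0+R\mathbf1$ and $T=\lceil dK^3\log(R/\varepsilon)\rceil$ in Theorem~\ref{thm:main}.
	Then $r_T\leq\varepsilon$, and \eqref{eq:initial} holds because $K\geq\log H$.
	The failure probability is $O(d^3K^7\log(R/\varepsilon)e^{-K})$, which is at most~$\delta$ for large~$C$.
	The cost is $NT$.

	For~(b) it suffices to describe a run of $O(dK^3)$ epochs that turns a point $m_0$ with $\norm{m_0-v^*}_\eta\leq r$ into a point with error at most $r/2$.
	Let $p:=1/\nu$, $\underline r:=r/(2\kappa)$ and $\Delta:=(3\underline r)^p(1-(1-\tau)^p)$.
	Start from $V_0^i=m_0+r\mathbf1$ and use
	\[
		w_n:=\exp\Big(-\exp\big(b\,\underline r^{-p}(\CE-E_n)\big)\Big),\qquad
		E_n:=\CE(m_0)+(3r)^p-n\Delta,
	\]
	with a constant $b>0$ chosen below.
	These are the usual weights for the objective $\exp(b\,\underline r^{-p}\CE)$ with geometrically increasing~$\alpha_n$, and they do not involve~$\minobj$.
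	Run $T':=\lceil(\kappa^p+3^p)r^p/\Delta\rceil=O(dK^3)$ epochs and return the consensus point with the smallest value of~$\CE$.

	For the analysis, define $r_n$ by $(3r_n)^p=E_n-\minobj$ up to the first index~$T$ with $r_T\leq\underline r$.
	For $n<T$ we have $r_n>\underline r$, so the choice of $\Delta$ gives $(1-\tau)r_n\leq r_{n+1}\leq r_n$.
	By~\eqref{eq:growth}, $(3r)^p\leq(3r_0)^p\leq(\kappa^p+3^p)r^p$.
	This implies $T\leq T'$, and it implies \eqref{eq:initial} for large~$C$.
	For $n<T$ and $t=\norm{v-v^*}_\eta/r_n$,
	\[
		r_n^p(t^p-3^p)\leq\CE(v)-E_n\leq r_n^p(\kappa^pt^p-3^p).
	\]
	Since $r_n>\underline r$, the weight $w_n$ fits at scale~$r_n$ the profiles
	\[
		\omega_-(t)=\begin{cases}\exp(-e^{b(\kappa^pt^p-3^p)}),&\kappa t\leq3,\\0,&\kappa t>3,\end{cases}
		\qquad
		\omega_+(t)=\begin{cases}1,&t\leq3,\\\exp(-e^{b(t^p-3^p)}),&t>3.\end{cases}
	\]
	Their constant~$G$ tends to $3/\kappa-1$ as $b\to\infty$, so they are admissible for some $b=b(\nu,\kappa)$.
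	By Proposition~\ref{prop:general}, $\norm{m_T-v^*}_\eta\leq\underline r$ except with probability at most $11\,T'd^2K^4e^{-K}$.
	In that case the returned point~$m$ satisfies
	\[
		\norm{m-v^*}_\eta\leq(\CE(m)-\minobj)^\nu\leq(\CE(m_T)-\minobj)^\nu\leq\kappa\underline r=r/2.
	\]
	Summing costs and failure probabilities over $\lceil\log_2(R/\varepsilon)\rceil$ runs gives the same bounds as in~(a). \qed
\end{proof}

\begin{remark}\label{rem:averaging}
	The weighted mean cannot be replaced by the best point found so far.
	Let $\kappa>1$ and $\CE(v)=\min\{1+\norm v_\infty,\kappa\norm{v-\mathbf1}_\infty\}$, which belongs to $\CF(1,\kappa)$.
	Only points with $d$ positive coordinates are better than the origin.
	As long as $m_n=0$, each new particle is such a point with probability at most~$2^{-d}$.
	Started at $m_0=0$, the greedy rule thus needs $\Omega(2^d)$ evaluations to move at all.
	The weighted mean escapes by comparing points that are all worse than the origin.
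\end{remark}

\section{Sharpness and the Necessity of Anisotropy}\label{sec:complexity}

We now prove Theorems~\ref{thm:complexity} and~\ref{thm:isotropic}.
Since $\minobj=0$ on $\CF(\nu,\kappa)$, the values of $\CE$ and $\CE^\nu$ determine each other, and we may take $\nu=1$.
All lower bounds rest on the following standard observation.

\begin{lemma}\label{lem:hiding}
	Let $h$ be a random index, and let $F_h$ be functions that agree with a fixed function~$g$ outside sets $\Omega_h\subset\bbR^d$.
	Suppose that $\bbP(v\in\Omega_h)\leq\pi_0$ for every $v\in\bbR^d$.
	Then for every algorithm with budget~$Q$ there is a value of~$h$ such that the output on~$F_h$ lies in~$\Omega_h$ with probability at most $(Q+1)\pi_0$.
\end{lemma}

\begin{proof}
	Fix the internal randomness of the algorithm and run it on~$g$.
	With probability at least $1-(Q+1)\pi_0$ over~$h$, neither the evaluation points nor the output lie in~$\Omega_h$.
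	In that case the run on~$F_h$ is the same.
	Averaging over the internal randomness proves the claim. \qed
\end{proof}

\subsection{The Exact Exponential Base}

Let $\mathcal Y:=\{-1+(2j-1)/M:j=1,\dots,M\}$.
This grid has spacing $2/M$, and every point of $[-1,1]$ is within $1/M$ of it.
The definition of~$M$ means that $2M-1\leq\kappa<2M+1$.

\begin{proof}[Theorem~\ref{thm:complexity}]
	(a) For $y$ uniform in $\mathcal Y^d$ let
	\[
		g(v):=1-\tfrac1M+\norm v_\infty,\qquad F_y(v):=\min\{g(v),\kappa\norm{v-y}_\infty\}.
	\]
	Since $\norm y_\infty\leq1-1/M$, we have $g(v)\geq\norm{v-y}_\infty$.
	Hence $F_y\in\CF(1,\kappa)$ with minimizer~$y$.
	If $\norm{v-y}_\infty\geq1/M$, then
	\[
		g(v)\leq2\big(1-\tfrac1M\big)+\norm{v-y}_\infty\leq(2M-1)\norm{v-y}_\infty\leq\kappa\norm{v-y}_\infty.
	\]
	So $F_y=g$ outside the open cube $\Omega_y$ of radius $1/M$ around~$y$.
	These cubes are disjoint, and Lemma~\ref{lem:hiding} applies with $\pi_0=M^{-d}$.

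	(b) We combine the axis probes of~\cite{mastermind} with a grid in the other coordinates.
	It suffices to shrink a cube containing~$v^*$ by the factor~$\gamma$ with $2dM^{d-1}$ evaluations.
	After translating and rescaling, the cube is $[-1,1]^d$.
	Put $t:=\frac{\kappa+1}{2M}\geq1$ and $b:=\frac{\kappa-1}{2M}<1$.
	For each~$k$ compute
	\[
		\mu_k^\pm:=\min\{\CE(v):v_k=\pm t,\ v_l\in\mathcal Y\text{ for }l\neq k\}.
	\]
	Suppose that $v_k^*>b$.
	Then $0\leq t-v_k^*<1/M$, so one of the points defining $\mu_k^+$ is within $1/M$ of~$v^*$.
	Hence
	\[
		\mu_k^+\leq\kappa/M=t+b<t+v_k^*\leq\mu_k^-.
	\]
	In the same way, $v_k^*<-b$ implies $\mu_k^-<\mu_k^+$.
	Therefore $v_k^*\in[-1,b]$ if $\mu_k^+\geq\mu_k^-$, and $v_k^*\in[-b,1]$ otherwise.
	These intervals form a cube of radius $(1+b)/2=\gamma$. \qed
\end{proof}

\subsection{Rotation-Equivariant Algorithms}

Axis-parallel squares that intersect pairwise have a common point.
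Rotated squares need not, and this makes it possible to hide the minimizer with a ratio below~$3$.

\begin{proof}[Theorem~\ref{thm:isotropic}]
	Split the coordinates into $\lfloor d/2\rfloor$ pairs, with one coordinate left over if $d$ is odd.
	Let $y$ equal $(1,0)$ on each pair and $0$ on the leftover coordinate.
	For $h$ uniform in $\{0,1,2\}^{\lfloor d/2\rfloor}$, let $O_h$ rotate the $j$-th pair by the angle $2\pi h_j/3$ and fix the leftover coordinate.
	Define
	\[
		D_h(v):=\norm{O_hv-y}_\infty,\qquad g:=\max_{h'}D_{h'},\qquad F_h:=\min\{g,\kappa D_h\},
	\]
	and $\Omega_h:=\{D_h<1\}$.
	Since $D_h\leq F_h\leq\kappa D_h$, the continuous function $\CE_h:=F_h\circ O_h^{-1}$ belongs to $\CF(1,\kappa)$ and has minimizer~$y$.

	The matrix $O:=O_{h'}O_h^{-1}$ rotates each pair by $0$ or $\pm2\pi/3$.
	Its operator norm on $\ell^\infty$ is therefore at most $(1+\sqrt3)/2$, and $\norm{Oy-y}_\infty\leq3/2$.
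	From $O_{h'}v-y=O(O_hv-y)+(Oy-y)$ we get, for $v\notin\Omega_h$,
	\[
		g(v)\leq\frac{1+\sqrt3}2D_h(v)+\frac32\leq\Big(2+\frac{\sqrt3}2\Big)D_h(v)\leq\kappa D_h(v).
	\]
	Thus $F_h=g$ outside~$\Omega_h$.

	If $v\in\Omega_h$, then the first entry of every pair of $O_hv$ is positive.
	The three planar rotations sum to zero, so for each pair at most two of them have this effect.
	Hence $\bbP(v\in\Omega_h)\leq(2/3)^{\lfloor d/2\rfloor}$.
	By Lemma~\ref{lem:hiding} there is~$h$ such that the output $\widehat v$ on $F_h=\CE_h\circ O_h$ satisfies $\norm{O_h\widehat v-y}_\infty<1$ with probability at most $(Q+1)(2/3)^{\lfloor d/2\rfloor}$.
	By equivariance, $O_h\widehat v$ has the law of the output on~$\CE_h$. \qed
\end{proof}

\subsection{Other Norms}

Finally we show that the choice of norm in~\eqref{eq:icp} matters.
No norm has a threshold larger than~$3$, and the Euclidean norm has threshold~$1$.
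Part~(b) adapts the argument of \cite[Theorem~4.3]{mastermind} to our setting.

\begin{proposition}\label{prop:norms}
	Replace $\norm\cdot_\eta$ in~\eqref{eq:growth} by a norm $\norm\cdot$, and require $\minobj=0$ and $\norm{v^*}\leq1$.
	Consider any algorithm with budget~$Q$.
	\begin{enumerate}[label=(\alph*)]
		\item If $\kappa>3$, there is such an objective on which the error is below $2/(\kappa-1)$ with probability at most $(Q+1)(2/(\kappa-1))^d$.
		\item If the norm is Euclidean and $\kappa>1$, there is such an objective on which the error is below $1/\kappa$ with probability at most $2(Q+1)e^{-b^2d/2}$, where $b=(\kappa^2-1)/(\kappa^2+1)$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	(a) Let $y$ be uniform in the unit ball, $g(v)=1+\norm v$ and $F_y(v)=\min\{g(v),\kappa\norm{v-y}\}$.
	We have $\norm{v-y}\leq g(v)\leq2+\norm{v-y}$.
	So $F_y$ satisfies~\eqref{eq:growth} and equals~$g$ outside the open ball $\Omega_y$ of radius $2/(\kappa-1)$ around~$y$.
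	Comparing volumes gives $\pi_0=(2/(\kappa-1))^d$ in Lemma~\ref{lem:hiding}.

	(b) Let $y$ be uniform in $\{\pm d^{-1/2}\}^d$ and $g(v)=((1+b)(1+\norm v_2^2))^{1/2}$.
	Let $F_y(v)$ be the point of $[\norm{v-y}_2,\kappa\norm{v-y}_2]$ closest to~$g(v)$.
	Outside $\Omega_y:=\{v:|\langle v,y\rangle|>b\norm v_2\}$ we have
	\[
		(1-b)(1+\norm v_2^2)\leq\norm{v-y}_2^2\leq(1+b)(1+\norm v_2^2).
	\]
	Since $(1+b)/(1-b)=\kappa^2$, such points satisfy $F_y(v)=g(v)$ and $\norm{v-y}_2\geq1/\kappa$.
	Hoeffding's inequality gives $\pi_0=2e^{-b^2d/2}$ in Lemma~\ref{lem:hiding}. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under global two-sided $\ell^\infty$ growth with a fixed ratio~$\kappa$, the curse of dimensionality sets in exactly at $\kappa=3$.
Below this value, anisotropic CBO with strong noise, consensus freezing and suitable weights finds the minimizer with nearly linearly many particles, without any separability of the objective.
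Rotation-equivariant methods already have exponential cost at $\kappa=2+\sqrt3/2$.
The proof uses neither a mean-field limit nor the Laplace principle.
It shows that multiplicative noise turns the swarm into probes along the axes, and that averaging these probes both reduces the largest coordinate errors and keeps the swarm from collapsing.

The bounds are asymptotic and assume exact arithmetic, and the constant~$K_0$ from the proof is too large to guide a practical choice of parameters.
We do not know whether the threshold~$3$ can be attained when the consensus point is updated at every step.
The exact threshold for rotation-equivariant algorithms is also open.

\end{document}
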